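\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ty}{\widetilde y}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\utau}{\underline\tau}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title[A short derivation of effective gradient flow equations]
{A short derivation of the effective gradient flow equations
for truncation maps in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of T.~Chen's effective gradient flow equations for the
cumulative biases and weights of a deep ReLU network with cluster separated
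truncations. Seen from its label, the error of a truncated input is the sum of
two orthogonal vectors, one determined by the input and the other by the bias.
A single differentiation of the resulting Pythagorean identity gives both
equations and the decay of the loss. It also shows that the equation for the
weights, as originally stated, lacks a term quadratic in the data; a planar
example confirms that the term is needed. We prove the theorem with this term
restored, and deduce the collapse of clusters in finite time and the equations
without cluster separation.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper concerns the interpretation of supervised training as a motion of
the data in input space. Chen and Mu\~noz Ewald \cite{CE1,CE2} represent each
hidden layer of a ReLU network by a {\em truncation map} acting on the inputs.
Chen \cite{Ch} computed the gradient flow of the parameters of these maps, and
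obtained from it a dynamical form of neural collapse \cite{PHD}. Our aim is a
short, self-contained derivation of his main result, \cite[Theorem 3.2]{Ch}.

In the setting of that theorem, a truncation map has the form
\[
  \tau(x)=R^T\sigma(R(x+\beta))-\beta\,,\qquad \beta\in\R^Q\,,\quad R\in O(Q)\,,
\]
where $\sigma$ is ReLU. An input $x$ whose label, pulled back to input space,
is $\ty$ contributes $\frac12|\tau(x)-\ty|^2$ to the loss. Let $H$ be the
projection onto the coordinates in which $R(x+\beta)$ is positive, and let
$H^\perp=\one-H$. Our starting point is the identity
\begin{equation}\label{eq-intro}
  |\tau(x)-\ty|^2=|HR(x-\ty)|^2+|H^\perp R(\beta+\ty)|^2\,.
\end{equation}
For fixed $H$, the first term does not involve the bias, the second does not
involve the input, and $R$ occurs only once in each. Both gradients can
therefore be read off from one derivative along a curve in $\R^Q\times O(Q)$.

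\subsection{Summary of main results}

Theorem \ref{thm-main} states that, for cluster separated truncations, the
parameters of each layer obey
\begin{equation}\label{eq-intro-flow}
\begin{split}
  \partial_s\beta&=-R^T\Big(\int d\hmu(z)\,H^\perp(z)\Big)v\,,\\
  \partial_sR&=\frac12\Big(\int d\hmu(z)\,
  \big[H(z)\,,\,zv^T+vz^T-zz^T\big]\Big)R\,,
\end{split}
\end{equation}
and that neither equation can increase the loss. Here $v=R(\beta+\ty)$, and
$\hmu$ is the distribution of $z=R(x+\beta)$ over the cluster assigned to the
layer. The whole proof is in Appendix \ref{app-main}.

The term $-zz^T$ is absent from \cite[Theorem 3.2]{Ch}. Without it, the formula
for the weights is false: Proposition \ref{prop-example} gives an example in
which it differs from the negative gradient and makes the loss increase. What we
prove is thus the theorem with this one formula corrected. All its other
assertions are obtained as stated, for the same loss function. In addition, our
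proof of monotonicity covers orbits that meet the points where ReLU is not
differentiable.

Two consequences follow quickly. Theorem \ref{thm-collapse} shows that clusters
still collapse in finite time under the corrected flow, and Theorem
\ref{thm-general} gives the equations without cluster separation.

The only earlier derivation known to us is the one in \cite{Ch}. It treats bias
and weight separately, differentiates $\tau$ in each matrix entry $R_{jk}$,
reassembles and projects the result, and then verifies monotonicity by a trace
computation. Differentiating \eqref{eq-intro} replaces all of these steps. The
splitting of $\tau$ by $H$ and $H^\perp$ is already in \cite[Section 3.2]{Ch},
and their orthogonality is used there to simplify the bias gradient; see also
the description of $\tau$ as a nonlinear projection onto a cone in \cite{E}. Our
contribution is to center this splitting at the label and to use orthogonality
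before differentiating. For fixed $H$ and $\beta$, each term in \eqref{eq-intro}
is a trace function of the kind studied by Brockett \cite{Br}, and the passage
from such a function to a commutator is his. The validity of the ReLU chain rule
along curves is also known, in much greater generality \cite{BEGJ,BP}; we
include the argument that we need. No result of these papers is assumed.

\section{The mathematical model}

We work in the setting of \cite{Ch}. The network has $Q$ hidden layers
$x\mapsto\sigma(W_\ell x+b_\ell)$ on $\R^Q$, and an output layer with weight
matrix $W_{Q+1}$. All weight matrices are invertible, and
$\sigma(t)=\max\{t,0\}$ is applied to each component. The cumulative parameters
are
\[
  W^{(\ell)}:=W_\ell\cdots W_1\,,\qquad
  \beta^{(\ell)}:=\sum_{k=1}^{\ell}(W^{(k)})^{-1}b_k\,,
\]
and the truncation maps and their compositions are
\begin{equation}\label{eq-tau}
\begin{split}
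  \tau^{(\ell)}(x)&:=(W^{(\ell)})^{-1}
  \sigma\big(W^{(\ell)}(x+\beta^{(\ell)})\big)-\beta^{(\ell)}\,,\\
  \utau^{(\ell)}&:=\tau^{(\ell)}\circ\cdots\circ\tau^{(1)}\,,\qquad
  \utau^{(0)}:={\rm id}\,.
\end{split}
\end{equation}

\subsection{The Euclidean loss}

For $j=1,\dots,Q$, the $j$-th cluster consists of finitely many training inputs
with label $y_j\in\R^Q$. We denote its empirical probability measure by $\mu_j$.
The matrix $W^{(Q+1)}$ is held fixed, and $\ty_j:=(W^{(Q+1)})^{-1}y_j$. The loss
is
\begin{equation}\label{eq-loss}
  \cC=\frac12\sum_{j=1}^Q\int d\mu_j(x)\,\big|\utau^{(Q)}(x)-\ty_j\big|^2\,.
\end{equation}

\subsection{Aligned weights}

The cumulative weights are called {\em aligned} with $\sigma$ if
$W^{(\ell)}=D_\ell R_\ell$ for $\ell=1,\dots,Q$, where $D_\ell$ is positive and
diagonal, and $R_\ell\in O(Q)$. Since $\sigma(D_\ell z)=D_\ell\sigma(z)$, the
factor $D_\ell$ then cancels in \eqref{eq-tau}, which becomes
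\begin{equation}\label{eq-tau-R}
  \tau^{(\ell)}(x)=R_\ell^T\sigma\big(R_\ell(x+\beta^{(\ell)})\big)
  -\beta^{(\ell)}\,.
\end{equation}
The pairs $(\beta^{(\ell)},R_\ell)\in\R^Q\times O(Q)$ are the independent
variables of the flow.

\subsection{Derivatives and orbits}\label{ssec-orbits}

Let $h(t)=1$ for $t>0$ and $h(t)=0$ for $t\leq0$, and set
\[
  H(z):=\diag(h(z_1),\dots,h(z_Q))\,,\qquad H^\perp(z):=\one-H(z)\,,
\]
so that $\sigma(z)=H(z)z$. As in \cite{Ch}, derivatives in the parameters are
taken with the convention $\sigma'=h$. Equivalently, one writes each $\sigma(z)$
as $Hz$ and differentiates with $H$ frozen at its current value. This is the
ordinary derivative whenever no argument of $\sigma$ has a vanishing component.

For matrices, we write $\langle A,B\rangle:=\tr(A^TB)$ and $[A,B]:=AB-BA$, and
$\|A\|$ is the operator norm. The orthogonal projection onto the antisymmetric
matrices is $\pi_-(A):=\frac12(A-A^T)$. The {\em gradient flow} is the system
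\begin{equation}\label{eq-flow}
  \partial_s\beta^{(\ell)}=-\partial_{\beta^{(\ell)}}\cC\,,\qquad
  \partial_sR_\ell=\Omega_\ell R_\ell\,,\qquad
  \Omega_\ell:=-\pi_-\big((\partial_{R_\ell}\cC)R_\ell^T\big)\,.
\end{equation}
An {\em orbit} is a locally absolutely continuous curve that satisfies
\eqref{eq-flow} for almost every $s$. Our statements apply to every orbit; like
\cite{Ch}, we do not address existence or uniqueness at the discontinuities of
the right hand side.

\section{Effective equations for cluster separated truncations}

In this section, we state the main theorem and compare it with its original
form.

\subsection{Definitions and notation}

\begin{definition}\label{def-sep}
The truncations are {\em cluster separated} if $\utau^{(Q)}=\tau^{(\ell)}$ on
the $\ell$-th cluster, for every $\ell=1,\dots,Q$.
\end{definition}

This is the form in which separation is used in \cite{Ch}; see the end of
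Section \ref{ssec-compare}. It turns \eqref{eq-loss} into
\begin{equation}\label{eq-loss-sep}
  \cC=\frac12\sum_{\ell=1}^Q\int d\mu_\ell(x)\,
  \big|\tau^{(\ell)}(x)-\ty_\ell\big|^2\,.
\end{equation}
Here and in Section \ref{sec-orbits}, as in \cite{Ch}, the flow is the one
generated by \eqref{eq-loss-sep}.

Let $\R^Q_+:=\{z:H(z)=\one\}$ and $\R^Q_-:=\{z:H(z)=0\}$ be the positive and
negative sectors, and let $\cM:=\R^Q\setminus(\R^Q_+\cup\R^Q_-)$. We denote by
$\hmu_\ell$ the image of $\mu_\ell$ under the isometry
$a_\ell(x):=R_\ell(x+\beta^{(\ell)})$. In the density notation of \cite{Ch},
$d\hmu_\ell(z)=\mu_\ell(a_\ell^{-1}(z))\,dz$. Finally, we set
\begin{gather*}
  v_\ell:=R_\ell(\beta^{(\ell)}+\ty_\ell)\,,\qquad
  M_\ell(z):=\tfrac12\big(zv_\ell^T+v_\ell z^T\big)\,,\\
  J_\ell^\perp:=\int_{\R^Q\setminus\R^Q_+}d\hmu_\ell(z)\,H^\perp(z)\,.
\end{gather*}

\subsection{Gradient flow for the Euclidean loss}

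\begin{theorem}\label{thm-main}
Suppose that the weights are aligned and the truncations are cluster separated.
Then one may take $W^{(\ell)}=R_\ell\in O(Q)$, and for $\ell=1,\dots,Q$ the
gradient flow is
\begin{equation}\label{eq-bias}
  \partial_s\beta^{(\ell)}=-\partial_{\beta^{(\ell)}}\cC
  =-R_\ell^TJ_\ell^\perp R_\ell\,(\beta^{(\ell)}+\ty_\ell)
\end{equation}
and $\partial_sR_\ell=\Omega_\ell R_\ell$, where
\begin{equation}\label{eq-Omega}
  \Omega_\ell=\int_{\cM}d\hmu_\ell(z)\,
  \big[H(z)\,,\,M_\ell(z)-\tfrac12zz^T\big]\,.
\end{equation}
The loss is nonincreasing on every orbit. More precisely, for almost every $s$,
\begin{equation}\label{eq-chain}
  \partial_s\cC=\sum_{\ell=1}^Q\Big(
  \partial_{\beta^{(\ell)}}\cC\cdot\partial_s\beta^{(\ell)}
  +\langle\partial_{R_\ell}\cC,\partial_sR_\ell\rangle\Big)\,,
\end{equation}
and for each $\ell$,
\begin{equation}\label{eq-diss}
\begin{split}
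  \partial_{\beta^{(\ell)}}\cC\cdot\partial_s\beta^{(\ell)}
  &=-\big|R_\ell^TJ_\ell^\perp R_\ell(\beta^{(\ell)}+\ty_\ell)\big|^2\leq0\,,\\
  \langle\partial_{R_\ell}\cC,\partial_sR_\ell\rangle
  &=-\tr(\Omega_\ell^T\Omega_\ell)\leq0\,.
\end{split}
\end{equation}
\end{theorem}

We prove this in Appendix \ref{app-main}.

\subsection{The second moments of the data}\label{ssec-compare}

In place of \eqref{eq-Omega}, \cite[Theorem 3.2]{Ch} asserts that $\Omega_\ell$
equals
\[
  \Omega_\ell^\circ:=\int_{\cM}d\hmu_\ell(z)\,[H(z),M_\ell(z)]\,,
\]
which involves only first moments of $\hmu_\ell$ over the orthants. The two
expressions agree exactly when $\int d\hmu_\ell(z)\,[H(z),zz^T]=0$. We now check,
independently of Theorem \ref{thm-main}, that the second moments cannot be
dropped.

\begin{proposition}\label{prop-example}
There is an aligned, cluster separated configuration with $Q=2$, near which the
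loss is smooth, such that $\Omega_1\neq\Omega_1^\circ$. If $\Omega_\ell$ is
replaced by $\Omega_\ell^\circ$ in \eqref{eq-flow}, the loss strictly increases
at this configuration.
\end{proposition}

\begin{proof}
Let the clusters be the single points $(1,-1)^T$ and $(2,2)^T$, and take
\[
  \ty_1=(t,0)^T,\quad \ty_2=(2,2)^T,\quad
  R_1=R_2=\one\,,\quad\beta^{(1)}=0\,,\quad\beta^{(2)}=(3,3)^T.
\]
For all nearby parameters, $\tau^{(1)}$ fixes the second input, $\tau^{(2)}$
fixes both inputs and their images under $\tau^{(1)}$, and no argument of
$\sigma$ has a vanishing component. Let
$E=\big(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big)$. For
$R_1=e^{\theta E}$ and small $\theta$, \eqref{eq-tau-R} gives
\[
  \cC=\tfrac12(\cos\theta+\sin\theta-t\cos\theta)^2+\tfrac12t^2\sin^2\theta\,,
  \qquad \partial_\theta\cC\big|_{\theta=0}=1-t\,.
\]
By \eqref{eq-flow}, this derivative equals $-\langle\Omega_1,E\rangle$. Hence
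$\Omega_1=\frac{t-1}2E$. On the other hand, $z=(1,-1)^T$, $v_1=(t,0)^T$ and
$H(z)=\diag(1,0)$ give $\Omega_1^\circ=\frac t2E$.

Both bias gradients and $\Omega_2^\circ$ vanish at this configuration. The
modified flow thus has $\partial_s\theta=\frac t2$ and
$\partial_s\cC=\frac12t(1-t)$, which is positive for $0<t<1$.
\end{proof}

The case $t=0$ shows that no choice of sign or normalization removes the
discrepancy. It arises in \cite[Appendix A]{Ch} where, in our notation, the sum
$Hzz^TH+Hzz^T$ is written as $2Hzz^TH$ and then discarded as symmetric. Its
antisymmetric part is $\frac12[H,zz^T]$.

We also comment on Definition \ref{def-sep}. In \cite{Ch}, separation is
introduced as the condition that each $\tau^{(\ell)}$ fixes the inputs of the
other clusters, and \eqref{eq-loss-sep} is inferred before the theorem is
stated. That inference tacitly requires the later layers to fix the
{\em truncated} cluster as well. The requirement cannot be omitted. In the
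example above, change the second layer to $R_2=-\one$,
$\beta^{(2)}=(-2,\frac12)^T$, and let $\ty_1=(0,1)^T$. Then
$\tau^{(2)}(x)=\min\{x,(2,-\frac12)^T\}$ componentwise, so each layer still
fixes the other input. But \eqref{eq-loss} is now locally independent of
$\beta^{(1)}$, whereas the right hand side of \eqref{eq-bias} is $-(0,1)^T$.

\section{Geometry of orbits and collapse of clusters}\label{sec-orbits}

In this section, we show that the collapse described in
\cite[Theorem 4.2]{Ch} persists for the corrected flow, with no assumption on
second moments. The layers decouple in Theorem \ref{thm-main}, so we fix $\ell$
and omit it from the notation.

\begin{theorem}\label{thm-collapse}
Let $(\beta(s),R(s))_{s\geq0}$ be an orbit with $\rho:=|\beta(0)+\ty|>0$. Let
$\eta_0,\gamma\in(0,1)$, $\eta_1>0$, and
\begin{equation}\label{eq-eta2}
  \eta_2>\frac{\eta_1\rho}{2(1-\eta_0)}\,.
\end{equation}
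Suppose that the following hold at every $(\beta,R)\in\R^Q\times O(Q)$ with
$|\beta+\ty|\leq\rho$ and $\|R-R(0)\|<\eta_2$:
\begin{itemize}
\item[(i)] $J^\perp\geq1-\eta_0$;
\item[(ii)] $\int_\cM d\hmu(z)\,|z|\leq\eta_1$;
\item[(iii)] if $|\beta+\ty|<\gamma\rho$, then $\hmu$ is supported in $\R^Q_-$.
\end{itemize}
Then, for all $s\geq s_1:=\frac1{1-\eta_0}\log\frac1\gamma$, the truncation map
sends the whole cluster to the point $-\beta(s)$, and
\[
  \Omega(s)=0\,,\qquad R(s)=R(s_1)\,,\qquad
  \beta(s)+\ty=e^{-(s-s_1)}(\beta(s_1)+\ty)\,.
\]
\end{theorem}

\begin{proof}
Let $(\beta,R)$ lie in the region where the hypotheses hold. For $x$ in the
cluster, put $z=R(x+\beta)$, $H=H(z)$, and $w=z-v=R(x-\ty)$. By (iii) at the
point $(-\ty,R)$, all components of $w$ are nonpositive. Thus $z_r>0$ implies
$|w_r|<v_r$, and so $|Hw|\leq|Hv|$.

The symmetric matrix $S:=2M(z)-zz^T$ equals $zv^T-wz^T$, and
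$[H,S]=HSH^\perp-H^\perp SH$. By the Cauchy--Schwarz inequality,
\[
  \|[H,S]\|=\|HSH^\perp\|
  \leq|Hz|\,|H^\perp v|+|Hv|\,|H^\perp z|\leq|z|\,|v|\,.
\]
Therefore \eqref{eq-Omega} and (ii) give $\|\Omega\|\leq\frac12\eta_1|v|$.

Since $|v|=|\beta+\ty|$, \eqref{eq-bias} yields
$\partial_s|v|^2=-2\,v\cdot J^\perp v\leq0$ along the orbit, so $|v|\leq\rho$ at
all times. As long as $\|R(s)-R(0)\|<\eta_2$, we obtain from (i) that
\[
  |v(s)|\leq\rho\,e^{-(1-\eta_0)s}\,,\qquad
  \|R(s)-R(0)\|\leq\int_0^sds'\,\|\Omega(s')\|
  \leq\frac{\eta_1\rho}{2(1-\eta_0)}\,.
\]
By \eqref{eq-eta2} and continuity, these bounds hold for all $s\geq0$. Hence
(iii) applies for $s>s_1$, and its conclusion extends to $s=s_1$ because
$\R^Q_-$ is closed. From then on $J^\perp=\one$ and $\Omega=0$, which gives the
claim.
\end{proof}

The proof of \cite[Theorem 4.2]{Ch} works with
$\eta_2=\frac{\eta_1'}{1-\eta_0-\eta_1}\log\frac1\gamma$, where
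$\eta_1'=1.1\rho\eta_1$ and $\eta_0,\eta_1,\gamma<\frac1{10}$. This radius
satisfies \eqref{eq-eta2}. In the statement of that theorem, $\eta_1$ and
$\eta_1'$ appear interchanged; our comparison is with the value used in its
proof.

\section{Gradient flow without cluster separation}

In this section, we return to the full loss \eqref{eq-loss}. For an input $x$ of
the $j$-th cluster, define
\begin{gather*}
  z_\ell:=R_\ell\big(\utau^{(\ell-1)}(x)+\beta^{(\ell)}\big)\,,\qquad
  P_\ell:=R_\ell^TH(z_\ell)R_\ell\,,\\
  g_\ell:=R_\ell P_{\ell+1}\cdots P_Q\big(\utau^{(Q)}(x)-\ty_j\big)\,,
\end{gather*}
where an empty product is the identity.

\begin{theorem}\label{thm-general}
For aligned weights, the gradient flow of \eqref{eq-loss} is given by
\begin{equation}\label{eq-general}
\begin{split}
  \partial_s\beta^{(\ell)}
  &=\sum_{j=1}^Q\int d\mu_j(x)\,R_\ell^TH^\perp(z_\ell)\,g_\ell\,,\\
  \Omega_\ell&=-\frac12\sum_{j=1}^Q\int d\mu_j(x)\,
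  \big[H(z_\ell)\,,\,z_\ell g_\ell^T+g_\ell z_\ell^T\big]\,.
\end{split}
\end{equation}
\end{theorem}

Appendix \ref{app-general} reduces this to the one-layer computation by a change
of label. The expression for $\Omega_\ell$ is the one in
\cite[Theorem 5.1]{Ch}. When only the $\ell$-th layer acts on the $\ell$-th
cluster, so that $g_\ell=H(z_\ell)z_\ell-v_\ell$, its integrand becomes that of
\eqref{eq-Omega}; see \eqref{eq-convert}. The general formula in \cite{Ch} thus
confirms the corrected form of the special case.

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

The reduction to $W^{(\ell)}=R_\ell$ is \eqref{eq-tau-R}. Only the $\ell$-th
summand of \eqref{eq-loss-sep} depends on $(\beta^{(\ell)},R_\ell)$, so we fix
$\ell$ and drop the index. For an input $x$ of the cluster, let
\[
  z=R(x+\beta)\,,\qquad v=R(\beta+\ty)\,,\qquad w=z-v=R(x-\ty)\,,\qquad H=H(z)\,.
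\]
Then $R(\tau(x)-\ty)=Hz-v=Hw-H^\perp v$, and therefore
\begin{equation}\label{eq-pyth}
  f:=\tfrac12|\tau(x)-\ty|^2=\tfrac12|Hw|^2+\tfrac12|H^\perp v|^2\,.
\end{equation}
This uses only that $H$ is an orthogonal projection, so it remains valid when
$H$ is frozen as in Section \ref{ssec-orbits}.

Move the parameters with arbitrary velocities $\dot\beta$ and $\dot R=\omega R$,
where $\omega^T=-\omega$. Then $\dot w=\omega w$ and
$\dot v=\omega v+R\dot\beta$, so
\begin{equation}\label{eq-var}
\begin{split}
  \dot f&=H^\perp v\cdot R\dot\beta
  +\big\langle Hww^T+H^\perp vv^T,\,\omega\big\rangle\\
  &=R^TH^\perp v\cdot\dot\beta
  -\big\langle\tfrac12[H,\,vv^T-ww^T],\,\omega\big\rangle\,.
\end{split}
\end{equation}
In the second line, we replaced the matrix paired with $\omega$ by its
antisymmetric part, using $\pi_-(AB)=\frac12[A,B]$ for symmetric $A,B$, and
$[H^\perp,B]=-[H,B]$.

On the other hand, the definition of $\Omega$ in \eqref{eq-flow} says that
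$\langle\partial_R\cC,\omega R\rangle=-\langle\Omega,\omega\rangle$, so that
\begin{equation}\label{eq-var-C}
  \int d\mu(x)\,\dot f
  =\partial_\beta\cC\cdot\dot\beta-\langle\Omega,\omega\rangle\,.
\end{equation}
Comparing the coefficients of $\dot\beta$ and $\omega$, we find
\[
  \partial_\beta\cC=R^T\Big(\int d\mu(x)\,H^\perp\Big)v\,,\qquad
  \Omega=\frac12\int d\mu(x)\,[H,\,vv^T-ww^T]\,.
\]
These are \eqref{eq-bias} and \eqref{eq-Omega}, because
$vv^T-ww^T=2M(z)-zz^T$, because $H^\perp=0$ for $z\in\R^Q_+$, and because
$H\in\{0,\one\}$ for $z\notin\cM$. Choosing $\dot\beta=-\partial_\beta\cC$ and
$\omega=\Omega$ in the two terms on the right of \eqref{eq-var-C} gives
\eqref{eq-diss}.

It remains to see that freezing $H$ gives the true derivative along an orbit.
Each component $u(s)$ of $z(s)$ is locally absolutely continuous, and hence so
is $\sigma(u(s))$. At almost every time both are differentiable, and then
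$\partial_s\sigma(u)=h(u)\,\partial_su$. This is clear if $u\neq0$; if $u=0$,
then $\sigma(u)$ is at a minimum, and both sides vanish. Thus \eqref{eq-chain}
holds almost everywhere. As $\cC$ is locally absolutely continuous in $s$, it is
nonincreasing by \eqref{eq-diss}. \qed

\section{Proof of Theorem \ref{thm-general}}\label{app-general}

Fix an input $x$ of the $j$-th cluster, put $\xi=\utau^{(\ell-1)}(x)$, and vary
only the parameters of the $\ell$-th layer, whose index we drop. The Jacobi
matrices of the later truncation maps are the symmetric matrices
$P_{\ell+1},\dots,P_Q$. The variation of $\frac12|\utau^{(Q)}(x)-\ty_j|^2$ is
therefore $R^Tg\cdot\dot\tau(\xi)$. This is also the variation of
$\frac12|\tau(\xi)-\widehat y|^2$, if the label $\widehat y:=\tau(\xi)-R^Tg$ is
held at its current value.

Hence \eqref{eq-var} applies with $v=R(\beta+\widehat y)=Hz-g$. We have
$H^\perp v=-H^\perp g$. Since $H^2=H$ implies $[H,AH+HA]=[H,A]$ for every matrix
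$A$, we also have
\begin{equation}\label{eq-convert}
  [H,\,zv^T+vz^T-zz^T]=-[H,\,zg^T+gz^T]\,.
\end{equation}
Integrating over $x$ and summing over $j$ gives \eqref{eq-general}. \qed

\begin{thebibliography}{9}

\bibitem{BEGJ}
J.~Berner, D.~Elbr\"achter, P.~Grohs, A.~Jentzen,
{\em Towards a regularity theory for ReLU networks -- chain rule and global
error estimates}, arXiv:1905.04992.

\bibitem{BP}
J.~Bolte, E.~Pauwels,
{\em Conservative set valued fields, automatic differentiation, stochastic
gradient methods and deep learning},
Math. Program. {\bf 188} (2021), 19--51. arXiv:1909.10300.

\bibitem{Br}
R.~W.~Brockett,
{\em Dynamical systems that sort lists, diagonalize matrices, and solve linear
programming problems}, Linear Algebra Appl. {\bf 146} (1991), 79--91.

\bibitem{Ch}
T.~Chen,
{\em Derivation of effective gradient flow equations and dynamical truncation of
training data in Deep Learning}, arXiv:2501.07400.

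\bibitem{CE1}
T.~Chen, P.~Mu\~noz Ewald,
{\em Geometric structure of Deep Learning networks and construction of global
$\mathcal L^2$ minimizers}, arXiv:2309.10639.

\bibitem{CE2}
T.~Chen, P.~Mu\~noz Ewald,
{\em Interpretable global minima of deep ReLU neural networks on sequentially
separable data}, J. Mach. Learn. Res. {\bf 26} (2025). arXiv:2405.07098.

\bibitem{E}
P.~Mu\~noz Ewald,
{\em Explicit neural network classifiers for non-separable data},
arXiv:2504.18710.

\bibitem{PHD}
V.~Papyan, X.~Y.~Han, D.~L.~Donoho,
{\em Prevalence of neural collapse during the terminal phase of deep learning
training}, Proc. Natl. Acad. Sci. USA {\bf 117} (2020), 24652--24663.

\end{thebibliography}

\end{document}
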